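# The Gap to the Cut-set Bound of the Restricted Gaussian Two-way Relay Channel with a Strong Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian two-way relay channel with no direct link, restricted (non-adaptive) source encoders, and an arbitrary relay. We ask how far the sum capacity stays below the cut-set bound as the relay power grows. For all uplink signal to noise ratios (SNRs) $P_1,P_2$, equal or not, and any fixed ratio of the downlink SNRs, we find the leading term of this gap to within a factor $1+\min(P_1,P_2)^{-2}$. At 10 dB, this factor is less than 0.05 dB of relay power. The leading term is exact in two cases. The first is high SNR, with downlink SNRs of bounded ratio that exceed a fixed power of the uplink SNRs. The second is a class of channels with fixed uplinks, which includes the reciprocal channels with $P_1\ge P_2+3+2/P_2$. The leading term is attained by a hybrid analog-digital relay. The converse covers all codebooks, including lattice codes. It rests on a convexity property which shows that the sum of two capacity-approaching codes still looks Gaussian at a strictly higher SNR.

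## I. Introduction

In a two-way relay channel (TRC), two nodes that cannot hear each other exchange messages through a third. Nam, Chung, and Lee [1] showed that nested lattice codes come within $\frac12$ bit of the cut-set bound for every Gaussian TRC, and they left the capacity open. The question is how much of the remaining gap is a real loss, and which relaying strategy attains it.

There are two main families of strategies. In the first, the relay decodes a combination of lattice codewords [1]–[3]. With equal uplink SNRs $P$, this gives each user $\frac12\log(\frac12+P)$, and additional relay power brings no further gain. In the second, the relay describes its observation, by amplify-and-forward, compress-and-forward (CF), or a hybrid of the two [4]–[7]. These rates approach the cut-set bound as the relay power grows. The cut-set bound does not exclude that structured codes approach it much faster, or reach it at a finite power.

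For the one-way relay channel, bounds below the cut-set bound were obtained in [8]–[10]. They compare the observations of the relay and the destination. In the TRC without a direct link, the destination has no such observation, and we know of no published bound below the cut-set bound for the Gaussian case. A converse must also deal with codebooks whose sum is far from Gaussian, because lattice codes are of this kind.

In this paper, we determine the loss for restricted encoders and a strong relay. Let $Q_i$ be the SNR of the downlink that carries message $i$. The best relay acts on message $i$ as if it added noise of variance
$$D_i=\max\left\{\frac{1+P_i}{Q_i},\ \frac{1+\max(P_1,P_2)}{\max(Q_1,Q_2)}\right\}.\tag{1}$$
The first term is the cost of Wyner–Ziv coding for one receiver. The second is the cost of serving both receivers with one signal. We prove (1) to leading order and up to a factor $1+\min(P_1,P_2)^{-2}$. The factor tends to one at high SNR, in particular for the symmetric channel, and it is absent for reciprocal channels with sufficiently different uplinks. On those reciprocal channels, CF with a common description does not attain (1).

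The achievable scheme is an instance of hybrid coding [7], with a choice of signals close to those in [11], [12]. The contribution is the converse. A good code is known to look Gaussian below its design SNR [13], and Gaussian approximation of interference was used for converses in [14]. We show that the *sum* of two good codes looks Gaussian up to an SNR strictly *above* the design SNR. This margin forces the relay to describe its noise finely. We also use a genie of the type in [15], and we compare two receivers through a noisy copy of the source, as in [16].

Section II gives the model. Section III presents the achievable rates, and Section IV states and proves the upper bound. Section V lists what remains open.

## II. System Model

Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $\{i,j\}=\{1,2\}$. All noise variances are normalized to one. A code of length $n$ has the following variables:

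- $W_i$: message of node $i$, uniform on a set of size $\lceil e^{nR_i}\rceil$ and independent of $W_j$,
- $X_i\in\mathbb R^n$: codeword of node $i$, a function of $W_i$ alone, with $\|X_i\|^2\le nP_i$,
- $Y=X_1+X_2+Z$: observation of the relay,
- $X_R$: input of the relay, a function of $Y$, with $\|X_R\|^2\le n$,
- $M_i=\sqrt{Q_i}\,X_R+Z_i$: observation of node $j$, which decodes $W_i$ from $(M_i,W_j)$.

The vectors $Z,Z_1,Z_2$ are independent and standard Gaussian. A rate pair is achievable if the average error probability can be made to vanish, and the capacity region is the closure of the set of such pairs. Its largest sum rate is $C_{\rm sum}$.

The encoders are *restricted*: they do not use past downlink outputs. The model of [1] permits such use, although the scheme of [1] is restricted. Our scheme uses a strictly causal relay, while our converse permits any function of $Y$. Hence both also apply to the two-phase protocol of [2].

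We call the channel *reciprocal* if $Q_2/Q_1=P_1/P_2$. This holds when the two nodes have equal powers and noise levels and each link has the same gain in both directions.

We write $P_{\min},P_{\max},Q_{\min},Q_{\max}$ for the smaller and larger SNRs, and set
$$\alpha_i=\frac{P_i}{1+P_i},\qquad g_i=\frac{\alpha_iD_i}{2}.$$
When $Q_i\ge P_i$, the cut-set bound is $R_i\le\mathsf C(P_i)$ [1].

## III. An Achievable Rate Region

**Theorem 1.** *For all channel parameters, the capacity region contains the pair*
$$R_i=\left[\mathsf C(P_i)-(1+Q_{\min}^{-1})\,g_i\right]^+,\qquad i=1,2.$$

*Proof.* We use the hybrid coding bound for the TRC [7], which extends to Gaussian alphabets by the usual discretization. We need the following case of it. Take independent scalar inputs, a test channel $p(u|y)$, and a map $X_R=x_R(U,Y)$, all meeting the power constraints. If $I(U;Y)<I(U;X_j,M_i)$ for both $i$, then all rates $R_i<I(X_i;U,M_i|X_j)$ are achievable.

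Let $X_i\sim\mathcal N(0,P_i)$ and $U=(Y+N_0,X_0)$, where $N_0\sim\mathcal N(0,D_0)$ and $X_0\sim\mathcal N(0,1-p)$ are independent of each other and of everything else. The relay sends $X_R=X_0-\sqrt{p/D_0}\,N_0$. Thus it spends a fraction $p\in[0,1]$ of its power on the uncoded quantization error.

The pair $(U,M_i)$ is equivalent to observing $Y$ in independent Gaussian noise of variance $D_i'=D_0/(1+pQ_i)$. Since $X_R$ is independent of $X_j$,
$$I(U;X_j,M_i)-I(U;Y)=\mathsf C(Q_i)-I(Y;U,M_i|X_j)=\mathsf C(Q_i)-\mathsf C\!\left(\frac{1+P_i}{D_i'}\right).$$
If $D_i'\ge(1+P_i)/Q_i$ for both $i$, the region therefore contains the rates
$$\mathsf C\!\left(\frac{P_i}{1+D_i'}\right)\ge\mathsf C(P_i)-\frac{\alpha_iD_i'}2 .$$
By symmetry, assume $Q_1\ge Q_2$. Then $1\le D_2/D_1\le Q_1/Q_2$. As $p$ varies, $D_2'/D_1'$ takes every value in $[1,(1+Q_1)/(1+Q_2)]$. We can thus choose $D_2'=D_2$ and
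$$D_1'=\max\left\{D_1,\ D_2\frac{1+Q_2}{1+Q_1}\right\}\le(1+Q_2^{-1})D_1.\qquad\blacksquare$$

CF with a common description is the case $p=0$. It gives $D_1'=D_2'=\max_k(1+P_k)/Q_k$.

## IV. An Upper Bound for the Gaussian TRC

Let $\beta=1$ if, for one of the two labelings of the nodes,
$$P_1\ge P_2+3+\frac2{P_2}\qquad\text{and}\qquad\frac{1+P_1}{Q_1}\ge\frac{1+P_2}{Q_2}.\tag{2}$$
Otherwise let $\beta=1+P_{\min}^{-2}$. Our main result is the following.

**Theorem 2.** *There is an absolute constant $k_0$ with the following property. Let $\Theta\ge2$, let $P_1$, $P_2$, and $Q_1/Q_2$ lie in $[1/\Theta,\Theta]$, and let $Q_{\min}\ge\Theta^{k_0}$. Let $(R_1,R_2)$ be in the capacity region of the restricted Gaussian TRC.*

*a) If $R_i\ge\mathsf C(P_i)-\Theta^3/Q_{\min}$ for both $i$, then*
$$R_i\le\mathsf C(P_i)-(1-\Theta^{-1})\frac{g_i}{\beta},\qquad i=1,2.$$

*b) For every $\lambda\in[1/\Theta,\Theta]$,*
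$$R_1+\lambda R_2\le\mathsf C(P_1)+\lambda\mathsf C(P_2)-(1-\Theta^{-1})\frac{g_1+\lambda g_2}{\beta}.$$

Theorems 1 and 2 have three consequences for the gap $\mathcal G=\mathsf C(P_1)+\mathsf C(P_2)-C_{\rm sum}$.

1. Fix $P_1$, $P_2$, and $Q_1/Q_2$, and let the relay power grow. Taking $\Theta=Q_{\min}^{1/k_0}$ gives
$$\beta^{-1}-o(1)\le\frac{\mathcal G}{g_1+g_2}\le1+o(1).$$
Since $g_i$ is inversely proportional to the relay power, no code saves asymptotically more than a factor $\beta$ in relay power over the scheme of Section III.

2. A reciprocal channel with $P_1\ge P_2+3+2/P_2$ satisfies (2). At $P_2=20$ dB, a difference of 0.13 dB between the uplinks suffices. For such channels,
$$C_{\rm sum}=\mathsf C(P_1)+\mathsf C(P_2)-\frac{P_1}{2Q_1}-\frac{P_2(1+P_1)}{2(1+P_2)Q_2}+o(Q_1^{-1}).$$
With $p=0$, the second loss term would be $P_1/P_2$ times larger.

3. Suppose that $P_{\min}\ge2$, $Q_{\max}/Q_{\min}\le P_{\max}$, and $Q_{\min}\ge P_{\max}^{k_0}$. Taking $\Theta=P_{\max}$ gives $\mathcal G=(1+O(P_{\min}^{-1}))(g_1+g_2)$. In particular, for $Q\ge P^{k_0}$, the capacity per user of the symmetric channel is
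$$\frac12\log(1+P)-\bigl(1+O(P^{-1})\bigr)\frac{P}{2Q}.$$

The rest of this section proves Theorem 2. We write $A\lesssim B$ if $A\le\Theta^cB$ for an absolute constant $c$. Thus $A\gtrsim1$ means $A\ge\Theta^{-c}$. These constants never depend on the code, on $n$, or on the parameter $\kappa$ introduced later.

Fix a code with $n\ge2$, and define
$$\Delta_i=\mathsf C(P_i)-\tfrac1nI(X_i;M_i|X_j),\qquad\delta_i=\mathsf C(P_i)-\tfrac1nI(X_i;X_i+Z),\qquad\Delta=\Delta_1+\Delta_2.$$
By data processing, $0\le\delta_i\le\Delta_i$.

Adding fixed vectors to the inputs changes none of these quantities if the relay subtracts them. We center the inputs and add orthogonal vectors so that
$$\mathbb E\|X_i\|^2=nP_i,\qquad\mathbb E\langle X_1,X_2\rangle=0.\tag{3}$$

Let $X=(X_1,X_2)$ and $\mathbf P={\rm diag}(P_1,P_2)$. Vectors in $\mathbb R^2$ and $2\times2$ matrices act on $X$ letter by letter. The symbols $N,N',N''$ denote fresh standard Gaussian vectors, and ${\rm mmse}(A|B)=\frac1n\mathbb E\|A-\mathbb E[A|B]\|^2$.

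A star refers to the *Gaussian model*, in which $n=1$ and $X\sim\mathcal N(0,\mathbf P)$. If $A$ and $B$ are letterwise linear in $X$ and the noises, then (3) and the maximum entropy property of the Gaussian distribution give
$$h(A|B)\le n\,h^*(A|B).\tag{4}$$

### A. Gaussian behavior of the uplink

For a $2\times2$ matrix $K\succeq0$, let $Y_K=KX+K^{1/2}N$. Every letterwise linear Gaussian observation of $X$ used below is equivalent to some $Y_K$, and $K$ is called its matrix SNR. The matrix SNR of $Y$ is the all-ones matrix $J$. Define
$$E_K=(\mathbf P^{-1}+K)^{-1},\qquad d_K=\mathbb E[X|Y_K]-E_KY_K,$$
$$\delta(K)=\tfrac12\log\det(I+\mathbf PK)-\tfrac1nI(X;Y_K).$$
Let $\Gamma(K)\succeq0$ be the $2\times2$ second moment matrix of $d_K$, averaged over the letters. It measures how far the optimal estimator is from the Gaussian one.

By (3), the linear estimator $E_KY_K$ has averaged error matrix $E_K$. The optimal estimator therefore has averaged error matrix $E_K-\Gamma(K)$.

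Let $\Sigma={\rm Cov}(X|Y_K)$. The first two derivatives of $I(X;Y_K)$ in a symmetric direction $A$ are $\frac12\mathbb E\,{\rm tr}(\Sigma A)$ and $-\frac12\mathbb E\,{\rm tr}(\Sigma A\Sigma A)$ [17, Lemma 4], [18]. In particular,
$$\nabla\delta(K)=\tfrac12\Gamma(K),\tag{5}$$
so $\delta$ is nondecreasing in the semidefinite order.

Let $e_1,e_2$ be the coordinate vectors, and put $t_j=P_i/(2+P_i)$. Then $\alpha_i-t_j\gtrsim1$. The next theorem is the key to the converse.

**Theorem 3.** *There is a number $h\gtrsim1$ such that ${\rm tr}\,\Gamma(K)\lesssim\delta_1+\delta_2$ whenever*
$$0\preceq K\preceq J+t_je_je_j^T+hI\quad\text{for }j=1\text{ or }j=2.\tag{6}$$

The important term in (6) is $hI$. It allows us to observe $X_1+X_2$ with less noise than the relay does. We first bound $\delta$ without this term, and then gain it by convexity.

**Lemma 1.** *If $0<t<\alpha_i$, then $\delta(J+te_je_j^T)\le\delta_j+2\delta_i/(\alpha_i-t)$.*

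*Proof.* Let $i=1$ and $\gamma=\alpha_1-t$. For $x\in[0,1]$, put
$$\theta=\frac{P_1x}{1+P_1x},\qquad v=\begin{pmatrix}1\\ \theta\end{pmatrix},\qquad K(x)=\begin{pmatrix}x&x\\x&1-\gamma x+\theta x\end{pmatrix}.$$
This matrix is positive definite for $x>0$. We have $\delta(K(0))=\delta_2$, $K(1)=J+te_2e_2^T$, and
$$K'=vv^T+(1-\theta)(ve_2^T+e_2v^T)-\gamma e_2e_2^T\preceq(1+\gamma^{-1})vv^T.$$
By (5), $\frac{d}{dx}\delta(K(x))\le v^T\Gamma v/\gamma$.

Given $X_2$, the vector $S=(Y_K)_1-xX_2$ is sufficient for $X_1$, and it is an observation of $X_1$ at SNR $x$. Let $d_1=\mathbb E[X_1|S]-P_1S/(1+P_1x)$. Since $v^TE_K=P_1e_1^T/(1+P_1x)$, we have $v^Td_K=\mathbb E[d_1|Y_K]$. Hence $v^T\Gamma v\le\frac1n\mathbb E\|d_1\|^2$. By the scalar case of (5), the right side integrates to $2\delta_1$ over $[0,1]$. ∎

**Lemma 2.** *The function $\delta$ is convex along every smooth curve $K(x)\succ0$ that satisfies*
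$$K''\succeq K'(K^{-1}+2E_K)K'.\tag{7}$$

*Proof.* Write $A=K'$. As a function of $Y_K$, the vector $d_K$ has Jacobian $H=\Sigma-E_K$. The derivative formulas give
$$\frac{d^2}{dx^2}\delta(K(x))=\frac12{\rm tr}(\Gamma K'')-{\rm tr}(\Gamma AE_KA)+\frac1{2n}\mathbb E\,{\rm tr}(HAHA).\tag{8}$$
Let $q$ be the density of $Y_K$. It is a finite Gaussian mixture, and $\nabla^2\log q=\Sigma-K^{-1}\succeq-K^{-1}$.

Let $w$ be a smooth vector field that grows at most polynomially, together with its derivatives. Two integrations by parts give the standard identity
$$\mathbb E\bigl({\rm div}\,w+\langle w,\nabla\log q\rangle\bigr)^2=\mathbb E\,{\rm tr}\bigl((\nabla w)^2\bigr)-\mathbb E\,w^T(\nabla^2\log q)\,w.$$
The left side is nonnegative. Taking $w=Ad_K$, we obtain
$$\mathbb E\,{\rm tr}(HAHA)\ge-n\,{\rm tr}(\Gamma AK^{-1}A).$$
Thus (8) is at least $\frac12{\rm tr}\bigl(\Gamma[K''-A(K^{-1}+2E_K)A]\bigr)\ge0$. ∎

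*Proof of Theorem 3.* We apply Lemma 2 to two curves.

For the first curve, we work in the basis $(e_1\pm e_2)/\sqrt2$, in which $J={\rm diag}(2,0)$. For $x\in[-1,1]$, let
$$K(x)=J+t_0B(x),\qquad B(x)=\begin{pmatrix}\frac16+\frac{x^2}3&\frac x2\\[2pt] \frac x2&\frac9{20}+\frac{x^2}{20}\end{pmatrix},\qquad t_0=\frac{c_0}{\Theta},$$
where $c_0\le\frac14$ is a small absolute constant. We have $t_0K^{-1}={\rm diag}(0,1/B_{22})+O(c_0)$ and $t_0E_K=O(c_0)$. With $z=(\frac12,\frac x{10})^T$, it follows that
$$K''-K'(K^{-1}+2E_K)K'=t_0\left(B''-\frac{zz^T}{B_{22}}+O(c_0)\right).$$
Here $B''={\rm diag}(\frac23,\frac1{10})$, and
$$z^T(B'')^{-1}z=\frac38+\frac{x^2}{10}\le\frac{19}{20}B_{22}.$$
Hence $B''-zz^T/B_{22}\succeq B''/20$, and (7) holds if $c_0$ is small.

The endpoints of this curve are $J+t_0e_1e_1^T$ and $J+t_0e_2e_2^T$, and $t_0\le\alpha_i/2$. Also $B(0)\succeq I/6$. Lemmas 1 and 2 give
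$$\delta(J+h_0I)\lesssim\delta_1+\delta_2,\qquad h_0=t_0/6.\tag{9}$$

For the second curve, we return to the original basis and put $t'=(t_j+\alpha_i)/2$. Let
$$K(\tau)=J+x(\tau)e_je_j^T+y(\tau)e_ie_i^T,\qquad\tau\in[0,1].$$
The pair $(x,y)$ moves from $(h_0,h_0)$ to $(t',0)$, with $x^{-11}$ and $(h_0+y)^{-23}$ affine in $\tau$.

Since ${\rm tr}\,K\le4$ and $\det K\ge x$, we have $K^{-1}+2E_K\preceq3K^{-1}\preceq(12/x)I$. Moreover,
$$x''=\frac{12x'^2}{x},\qquad y''=\frac{24y'^2}{h_0+y}\ge\frac{12y'^2}{x}.$$
So (7) holds. By (9) and Lemmas 1 and 2, $\delta(K(\tau))\lesssim\delta_1+\delta_2$ on the whole curve.

Now $|x'|\lesssim1$, $|y'|\gtrsim1$, and $t'-t_j\gtrsim1$. At $\tau=1-\Theta^{-c}$, with $c$ a large absolute constant, we thus have $x\ge t_j+2h$ and $y\ge2h$ for some $h\gtrsim1$. With $K_1=J+t_je_je_j^T+hI$, (5) gives
$$\int_0^h{\rm tr}\,\Gamma(K_1+sI)\,ds\le2\delta(K_1+hI)\lesssim\delta_1+\delta_2.\tag{10}$$

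Finally, let $K\preceq\tilde K\preceq5I$. An observation with matrix SNR $\tilde K$ is equivalent to $Y_K$ together with $Y_{\tilde K-K}$, taken with independent noise. The estimator $E_{\tilde K}(E_K^{-1}\mathbb E[X|Y_K]+Y_{\tilde K-K})$ has averaged error matrix $E_{\tilde K}-F\Gamma(K)F^T$, where $F=E_{\tilde K}E_K^{-1}$. Thus $\Gamma(\tilde K)\succeq F\Gamma(K)F^T$. Since $\|F^{-1}\|\lesssim1$, we get ${\rm tr}\,\Gamma(K)\lesssim{\rm tr}\,\Gamma(\tilde K)$. Combining this with (10) proves the theorem. ∎

### B. What the relay must reveal about its noise

For $L\ge0$, let $Z^{(L)}=\sqrt L\,Z+N$, and define
$$f_i(L)=\tfrac1nI(Z;Z^{(L)}|X,M_i),\qquad b_i(L)={\rm mmse}(Z|X,M_i,Z^{(L)}).$$
Then $f_i'=b_i/2$ [19], $b_i$ is nonincreasing, and $f_i(L)\le\mathsf C(L)$. We show that $b_i$ must be small when $\Delta$ is small. In this subsection, $i$ is fixed and $M=M_i$.

We use auxiliary observations of the form
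$$O=uY+c^TX+N.\tag{11}$$
The pair $(Y,O)$ has matrix SNR $J+cc^T$. Given $X$, the observation $O$ is equivalent to $Z^{(u^2)}$. For several such observations with independent noises, the terms $cc^T$ add, and so do the terms $u^2$.

The basic observation is
$$V=u_iY+\sqrt{t_j}\,X_j+N,\qquad u_i=\frac1{(1+P_i)\sqrt{t_j}}\le\frac1{P_i}.$$
In the Gaussian model, the coefficient of $x_jy$ in the logarithm of the joint density of $(X_j,Y,V)$ is $(1+P_i)^{-1}-u_i\sqrt{t_j}=0$. Hence $I^*(X_j;Y|V)=0$.

**Lemma 3.** $I(X;Y|V,M)\le n\Delta_i$.

*Proof.* Given $Y$, the output $M$ is independent of $(X,V)$. Therefore
$$I(X_i;M|X_j)\le I(X_i;V|X_j)+I(X;M|V)=I(X_i;V|X_j)+I(X;Y|V)-I(X;Y|V,M).$$
By (4), the first two terms on the right are at most $n$ times their Gaussian values. These values sum to $I^*(X_i;V,Y|X_j)+I^*(X_j;Y|V)=\mathsf C(P_i)$. ∎

Next we compare what different observations reveal about $Y$. For $O$ as in (11), let
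$$\mu=\frac{(P_1,P_2)^T}{1+P_1+P_2},\qquad\rho=\sqrt{1+c^TE_Jc},\qquad\pi(O)=\frac{u+c^T\mu}{\rho}.$$
In the Gaussian model, $O/\rho$ equals $\pi(O)Y$ plus independent noise of unit variance. The next lemma shows that the ordering by $\pi$ nearly persists for the actual code, conditionally on $M$.

**Lemma 4.** *Let $O_0,O_1$ have the form (11), with coefficients of size $\lesssim1$. Suppose that $\pi(O_0)\gtrsim1$ and $\pi(O_1)-\pi(O_0)\gtrsim1$. Suppose also that their vectors $c$ are joined by a path of at most two line segments on which $J+cc^T$ satisfies (6). Then*
$$I(Y;O_0|M)-I(Y;O_1|M)\lesssim n\Delta.$$

*Proof.* Traverse the path at constant speed for $\tau\in[0,1]$, and choose $u(\tau)$ so that $\pi$ is affine in $\tau$. Write $O=\xi+N$, and let a dot denote $d/d\tau$. For any conditioning variable $S$ independent of $N$, the score formula for Gaussian noise gives (cf. [20])
$$\frac d{d\tau}h(O|S)=\mathbb E\langle O-\mathbb E[\xi|O,S],\dot\xi\rangle.$$
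Let $\Pi$ be the orthogonal projection $\Pi A=\mathbb E[A|O,Y,M]-\mathbb E[A|O,M]$. Taking $S=M$ and $S=(Y,M)$ and subtracting, we get
$$\frac d{d\tau}I(Y;O|M)=\mathbb E\langle\Pi\xi,\Pi\dot\xi\rangle.$$

We have $\mathbb E[X|O,Y,M]=\mathbb E[X|O,Y]=wY+w'O+d$. Here $wY+w'O$ is the Gaussian regression, with $w=\mu-(\pi/\rho)E_Jc$. By Theorem 3, $\mathbb E\|d\|^2\lesssim n\Delta$. Direct calculation gives
$$u+c^Tw=\pi/\rho,\qquad\dot u+\dot c^Tw=\rho\dot\pi.\tag{12}$$
Since $\Pi O=0$, it follows that
$$\Pi\xi=(\pi/\rho)\,\Pi Y+c^T\Pi d,\qquad\Pi\dot\xi=\rho\dot\pi\,\Pi Y+\dot c^T\Pi d.$$
Put $a^2=\mathbb E\|\Pi Y\|^2$ and $r^2=\mathbb E\|d\|^2$. The derivative is at least $\pi\dot\pi a^2-C_1(ar+r^2)$ for some $C_1\lesssim1$. Since $\pi\dot\pi\gtrsim1$, minimizing over $a$ shows that it is at least $-C_2r^2$ for some $C_2\lesssim1$. Integrating over $\tau$ completes the proof. ∎

Let $\beta_i=1$ if $P_i\ge P_j+3+2/P_j$, and $\beta_i=1+P_i^{-2}$ otherwise.

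**Lemma 5.** *We have $b_i(u_i^2)\lesssim\Delta$, and $f_i(L)-\frac12\log\beta_i\lesssim(1+L)\Delta$ for every $L\ge0$.*

*Proof.* We construct an observation $\bar V=\bar uY+\bar c^TX+N$ such that Lemma 4 applies to $(O_0,O_1)=(V,\bar V)$ and
$$u_i^2-\bar u^2\gtrsim1,\qquad1+\bar u^2\le\beta_i.\tag{13}$$
Thus $\bar V$ says more about $Y$ than $V$ does, but less once $X$ is known. Note that $\pi(V)\ge u_i/\rho\gtrsim1$.

*Case $\beta_i>1$.* Take $\bar u=u_i-\eta^2$ and $\bar c=\sqrt{t_j}\,e_j+\eta e_i$. At $V$ we have $w_j=0$, because $I^*(X_j;Y|V)=0$. We also have $w_i=\alpha_i$, because $\mathbb E^*[X_i|X_j,Y,V]=\alpha_i(Y-X_j)$. By (12) and Taylor's theorem,
$$\bigl|\pi(\bar V)-\pi(V)-\eta\alpha_i/\rho\bigr|\lesssim\eta^2.$$
Let $\eta$ be a sufficiently large absolute power of $1/\Theta$. Then $\pi(\bar V)-\pi(V)\gtrsim1$, the straight path satisfies (6), and (13) holds.

*Case $\beta_i=1$.* Take $\bar u=0$ and $\bar c=\sqrt{t_i}\,e_i$, so that (13) holds. The path from $\sqrt{t_j}\,e_j$ through the origin to $\bar c$ satisfies (6). Moreover,
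$${\rm Var}^*(Y|V)={\rm Var}^*(Y|V,X_j)\ge\left(\frac1{1+P_i}+\frac1{P_i^2}\right)^{-1}\ge P_i-\frac13,$$
$${\rm Var}^*(Y|\bar V)\le1+P_j+\frac1{t_i}=P_j+2+\frac2{P_j}\le P_i-1.$$
Since $\pi(O)^2=1/{\rm Var}^*(Y|O)-1/{\rm Var}^*(Y)$ and both values of $\pi$ are positive, again $\pi(\bar V)-\pi(V)\gtrsim1$.

In both cases, Lemmas 3 and 4 give
$$\begin{aligned}n\bigl[f_i(u_i^2)-f_i(\bar u^2)\bigr]&=I(Y;X,V|M)-I(Y;X,\bar V|M)\\&\le I(X;Y|V,M)+I(Y;V|M)-I(Y;\bar V|M)\lesssim n\Delta.\end{aligned}$$
Since $f_i'=b_i/2$ is nonincreasing, (13) yields $b_i(u_i^2)\lesssim\Delta$. The second claim follows from $f_i(\bar u^2)\le\frac12\log\beta_i$ and $f_i(L)\le f_i(u_i^2)+Lb_i(u_i^2)/2$. ∎

Lemma 5 bounds $b_i$ only up to a large factor. We now use it to obtain the sharp factor.

**Lemma 6.** *For every integer $\kappa\ge2/h$, there is an $L_i\le u_i^2+\kappa^3$ such that*
$$\frac{\alpha_i}2\,b_i(L_i)-\Delta_i\lesssim\frac\Delta\kappa.$$

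*Proof.* Write $\alpha=\alpha_i$, $a=e_i+\alpha e_j$, and $T=a^TX$. For $L\ge u_i^2$, define
$$O=\Bigl(V,\ \sqrt{L-u_i^2}\,Y+N''\Bigr),\qquad V'=\sqrt\kappa\,Y+T/\sqrt\kappa+N'.$$
The second component of $O$ is a noisy function of $Y$. Hence $I(X;Y|O,M)\le I(X;Y|V,M)\le n\Delta_i$.

In the logarithm of the joint density of $(X,Y,O,V')$, the terms that contain both $x$ and $y$ add up to
$$\bigl\langle y,\ x_i+x_j-u_i\sqrt{t_j}\,x_j-(x_i+\alpha x_j)\bigr\rangle=0.$$
So $X$ is independent of $(Y,M)$ given $(O,V')$, whatever the input distribution. Expanding $I(X,V';Y|O,M)$ in two ways, we find
$$\Delta_i\ge\tfrac1nI(X;Y|O,M)=\tfrac1nI(V';Y|O,M)-\bigl[f_i(L+\kappa)-f_i(L)\bigr].\tag{14}$$

We bound the two terms of $I(V';Y|O,M)=h(V'|O,M)-h(V'|O,Y)$ separately. By (3), $\mathbb E\|T-\alpha Y\|^2=n\alpha$. Therefore
$$h(V'|O,Y)-h(N')\le\tfrac n2\log(1+\alpha/\kappa).$$
Stam's isoperimetric inequality [21] and Jensen's inequality give
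$$h(V'|O,M)-h(N')\ge-\tfrac n2\log\mathcal J.$$
Here $\mathcal J=1-{\rm mmse}(V'-N'|O,V',M)$ is the conditional Fisher information per letter. By the conditional independence above,
$$\mathcal J=1-\kappa\,b_i(L+\kappa)-\kappa^{-1}{\rm mmse}(T|O,V',Y).$$

The triple $(O,V',Y)$ has matrix SNR $K=J+t_je_je_j^T+aa^T/\kappa$, which satisfies (6). In the Gaussian model, $T-\alpha Y$ is independent of $(Y,O)$. Hence
$${\rm mmse}(T|O,V',Y)=\frac{\alpha}{1+\alpha/\kappa}-a^T\Gamma(K)a.$$
Using $-\log x\ge1-x$, we obtain
$$\tfrac1nI(V';Y|O,M)\ge\frac{1-(1+\alpha/\kappa)\mathcal J}{2}\ge\frac{\kappa+\alpha}2\,b_i(L+\kappa)-\frac{a^T\Gamma(K)a}{\kappa}.$$
We insert this in (14) and use $f_i(L+\kappa)-f_i(L)\le\kappa b_i(L)/2$. The result is
$$\Delta_i\ge\frac\alpha2\,b_i(L+\kappa)-\frac\kappa2\bigl[b_i(L)-b_i(L+\kappa)\bigr]-\frac{a^T\Gamma(K)a}{\kappa}.\tag{15}$$

By Theorem 3, $a^T\Gamma(K)a\lesssim\Delta$. Consider the $\kappa^2$ values $L=u_i^2+m\kappa$ with $0\le m<\kappa^2$. The corresponding brackets in (15) sum to at most $b_i(u_i^2)$, which is $\lesssim\Delta$ by Lemma 5. So one of them is $\lesssim\Delta/\kappa^2$. For this $L$, take $L_i=L+\kappa$. ∎

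### C. Downlink phase

The downlink limits how well either node can know $Z$. The next bound also transfers the limit from one node to the other.

**Lemma 7.** *For $k,l\in\{1,2\}$, possibly equal, and every $L\ge0$,*
$$b_l(L)\ge\frac{1+P_k}{\max(Q_k,Q_l)}\cdot\frac{e^{-2\Delta_k-2f_k(L)}}{1+Q_k^{-1}}.$$

*Proof.* Let
$$\psi_k(L)=\tfrac1nI(Z;M_k|X,Z^{(L)})=\tfrac1n\bigl[h(M_k|X,Z^{(L)})-h(Z_k)\bigr].$$
Let $k'$ be the index other than $k$. The relay power constraint gives
$$I(X_k;M_k|X_{k'})+n\psi_k(0)\le n\,\mathsf C(Q_k).$$
Expanding $I(Z;M_k,Z^{(L)}|X)$ in two ways gives $\mathsf C(L)+\psi_k(L)=\psi_k(0)+f_k(L)$. Hence
$$(1+L)e^{2\psi_k(L)}\le\frac{1+Q_k}{1+P_k}\,e^{2\Delta_k+2f_k(L)}.\tag{16}$$

If $Q_l\le Q_k$, then $\psi_l\le\psi_k$ by data processing. If $Q_l>Q_k$, then $M_k$ is distributed, jointly with $(X,Z^{(L)})$, as $\sqrt{Q_k/Q_l}\,M_l$ plus independent noise, and adding noise cannot decrease entropy. In both cases,
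$$e^{2\psi_l(L)}\le\max(1,Q_l/Q_k)\,e^{2\psi_k(L)}.\tag{17}$$

Finally, the mean square error is at least the conditional entropy power, so $b_l(L)\ge e^{-2\psi_l(L)}/(1+L)$. Combining this with (16) and (17) proves the lemma. ∎

### D. The upper bound

We now prove Theorem 2. For part a), Fano's inequality gives a sequence of codes with $\limsup\Delta_i\le\mathsf C(P_i)-R_i$. We may therefore assume $\Delta\lesssim1/Q_{\min}$.

Fix $l\in\{1,2\}$. Definition (1) can be written as
$$D_l=\max_{k\in\{1,2\}}\frac{1+P_k}{\max(Q_k,Q_l)}.$$
Under (2), the maximum is attained at $k=1$ for both $l$, and $\beta_1=1$. So in all cases some maximizing $k$ has $\beta_k\le\beta$.

We apply Lemma 7 with this $k$ at the point $L_l$ of Lemma 6, and bound $f_k(L_l)$ by Lemma 5. For an absolute constant $c$, this gives
$$\Delta_l\ge\frac{g_l}{\beta}\cdot\frac{\exp(-\Theta^c\kappa^3\Delta)}{1+Q_{\min}^{-1}}-\frac{\Theta^c\Delta}{\kappa}.$$
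We have $\Delta\lesssim1/Q_{\min}\lesssim g_l/\beta$. Hence, for another absolute constant $c'$,
$$\Delta_l\ge\frac{g_l}{\beta}\left(1-\frac{\Theta^{c'}\kappa^3}{Q_{\min}}-\frac{\Theta^{c'}}{\kappa}\right).$$
Choose $\kappa=\lceil\max(2/h,\,2\Theta^{c'+1})\rceil$. Then $\kappa\lesssim1$, so there is an absolute $k_0$ with $\Theta^{k_0}\ge2\Theta^{c'+1}\kappa^3$. For $Q_{\min}\ge\Theta^{k_0}$, the factor in parentheses is at least $1-\Theta^{-1}$. This proves a).

For part b), note that $g_i\le\Theta/Q_{\min}$ and $R_i\le\mathsf C(P_i)$. A pair violating b) would satisfy
$$\mathsf C(P_i)-R_i\le\frac{(1+\Theta)\Theta}{Q_{\min}}\le\frac{\Theta^3}{Q_{\min}},\qquad i=1,2.$$
Part a) would then apply, and its two inequalities imply b). This is a contradiction. ∎

## V. Conclusion

For the restricted Gaussian TRC with a strong relay, the gap between the sum capacity and the cut-set bound is inversely proportional to the relay power. Hybrid relaying attains its coefficient to within a factor $1+P_{\min}^{-2}$, for all uplink SNRs and every fixed downlink ratio. It attains the coefficient exactly under (2), and asymptotically at high SNR. In these two cases, no algebraic structure in the codebooks can improve the leading term.

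The exact capacity region is not determined here, and three questions remain. First, we do not know whether $\beta$ can always be replaced by one. The factor enters only through Lemma 5, and it is large at low SNR. Second, we have not computed or optimized the exponent $k_0$. Third, Lemma 1 uses the independence of the two codewords, so the converse does not cover adaptive encoders.
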